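# A Short Proof for Combinatorial Bandits with Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit stochastic combinatorial semi-bandits with adversarially corrupted rewards. Xu and Li [2021] proposed the algorithm CBARBAR, with regret $O(C+d^2K\log^2T/\Delta_{\min})$ and $O(K\log T)$ oracle calls. We give a self-contained proof that consists of two short lemmas and the inequality $(x-y)^2\ge0$. It needs no case analysis on the gaps and no unique optimum, and it also yields their bound for ordinary bandits. One induction remains, and we show that exchanging the upper and lower confidence bounds in the algorithm removes it as well. We also correct two details of the original statement.

## 1 Introduction

In a stochastic multi-armed bandit (MAB), a player picks one of $K$ arms in each of $T$ rounds and competes with the best arm [Lai and Robbins, 1985]. In the combinatorial version (CMAB), the player picks a *super-arm*, a feasible set of at most $d$ arms such as a path or a matching, and sees the reward of each arm in it.

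Lykouris et al. [2018] allowed an adversary to alter the rewards by an unknown total amount $C$. The BARBAR algorithm of Gupta et al. [2019] pays an additive $O(KC)$ for this. Xu and Li [2021] reduced the cost to $O(C)$ and extended the algorithm to every family of super-arms with a linear optimization oracle. We adopt their names MAB-AC and CMAB-AC for the corrupted problems.

Their proof relates three quantities for each arm: its true gap, its estimated gap, and the gap of the super-arm used to explore it. This takes six lemmas, two propositions and a split into six cases. Most of that work disappears if the last two quantities are compared directly.

### 1.1 Our Contributions

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest gaps of a suboptimal super-arm. Let $\sigma$ be the algorithm's initial gap estimate. All constants in $O(\cdot)$ are absolute. We first prove the main theorem of Xu and Li.

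**Theorem 1.1.** *For CMAB-AC, CBARBAR with $\sigma=d$ makes $O(K\log T)$ oracle calls and has expected pseudo-regret*
$$O\Big(C+\frac{d^2K}{\Delta_{\min}}\log^2T\Big).\tag{1}$$
*The same holds for every $\sigma\in[1,d]$ after adding $O\big((\Delta_{\max}-2\sigma)_+\,d^2K\log T\big)$ for the first epoch.*

The proof is simpler in three ways.

- **One comparison.** The gaps of the super-arms played exceed their estimates by only $O(C)$ in total. This statement replaces four lemmas about gaps, and the true gap of an individual arm is never used.
- **No cases.** A super-arm is played in inverse proportion to the square of its estimated gap. Completing a square therefore turns the comparison into (1), for exploration and exploitation alike.
- **One tail bound.** We center the corrupted observations themselves. The original proof bounds the clean rewards, the observed corruption and the pull counts separately.

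**Relation to the printed statement.** Xu and Li take $\sigma=1$ and have no first-epoch term. They use $\Delta_{\min}$ for the super-arm gap early in their introduction, but define it as the smallest positive *arm* gap for their theorem. With constants uniform over instances and horizons, either choice makes (1) false (Propositions B.1 and B.2). On each fixed instance, the statement is true exactly as printed for all large $T$, and our argument proves this too (Proposition B.3).

Their second theorem follows from the same inequality.

**Theorem 1.2.** *For MAB-AC, CBARBAR runs in time $O(T\log K+K\log T)$ and has expected pseudo-regret*
$$O\Big(C+\sum_{\Delta_i>0}\frac{\log(KT)\log T}{\Delta_i}\Big).$$

In CBARBAR, corruption in one epoch affects the estimates in all later epochs, and we track this by induction. If the update rule may be changed, the guarantee has a still simpler proof.

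**Theorem 1.3.** *For CMAB-AC, the variant CBARBAR-R of Section 3.2 has expected pseudo-regret (1) and makes $O(K\log T)$ oracle calls.*

Here each epoch's corruption is charged only to the next two epochs. The proof needs neither an induction over epochs nor a discounted sum of corruptions.

### 1.2 Related Work

The closest works are Gupta et al. [2019] and Xu and Li [2021], and we reprove what we keep from them. Our (3) and (7) are versions of Lemma 4.5 and Proposition 4.9 of Xu and Li, which descend from the analysis of BARBAR. Both papers use a limit on how fast gap estimates can fall. Our (5) occurs inside the proof of Xu and Li's Lemma 4.6, where it is then weakened to a statement about arm gaps. Keeping it intact lets us complete the square.

That step is related to the self-bounding arguments of Wei and Luo [2018] and Zimmert and Seldin [2021]. CBARBAR-R estimates a gap by a lower confidence bound, an idea used by Seldin and Lugosi [2017] for EXP3++.

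Ghaffari et al. [2024] and Hu and Chen [2025] study variants of BARBAR with fixed epoch lengths. The latter cover semi-bandits over the family of all $d$-subsets. Zimmert et al. [2019] and Ito [2021] obtain smaller regret by solving a convex program in every round. Kim et al. [2025] reduce oracle calls in the absence of corruption. We know of no other proof of the combined regret and oracle guarantee for general families.

## 2 Preliminary

Let $\mathcal M$ be a family of subsets of $[K]$, each of size at most $d$, that covers every arm. For a vector $v$, write $v(Z)=\sum_{j\in Z}v_j$. We assume $T\ge2$ and write $x_+=\max\{x,0\}$.

**Adversarial Corruptions.** Round $t$ has three steps.

- A reward vector $R_t\in[0,1]^K$ with mean $\mu$ is drawn independently of the past. Its coordinates may be dependent.
- The adversary sees $R_t$ and the past, and replaces $R_t$ by $\tilde R_t\in[0,1]^K$.
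- The player chooses $Z_t\in\mathcal M$ with fresh randomness and observes $\tilde R_{t,j}$ for $j\in Z_t$.

Let $C_t$ be the sum of the $d$ largest values of $|\tilde R_{t,j}-R_{t,j}|$, and let $C=\mathbb E\sum_{t\le T}C_t$. Any fixed corruption budget is an upper bound on $C$. We write $\mathbb E_t$ for expectation given everything that happens before round $t$.

Fix an optimal super-arm $Z^*$ and put
$$\mu^*=\mu(Z^*),\qquad \Delta(Z)=\mu^*-\mu(Z)\in[0,d],\qquad \Delta_i=\min_{Z\in\mathcal M,\ i\in Z}\Delta(Z).$$
The expected pseudo-regret is $\mathrm{Reg}=\mathbb E\sum_{t\le T}\Delta(Z_t)$. We assume that some super-arm is suboptimal, since otherwise $\mathrm{Reg}=0$.

**Exact Oracle.** A *label* $a$ is either an arm $i$ or the symbol $*$. Put $\mathcal M_i=\{Z\in\mathcal M:i\in Z\}$ and $\mathcal M_*=\mathcal M$. Given $v\in\mathbb R^K$ and a label $a$, the oracle returns a maximizer of $v(Z)$ over $\mathcal M_a$.

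## 3 Algorithms

### 3.1 CBARBAR

In epoch $m$, each label $a$ has a super-arm $Z_a^m$ and an estimated gap $\Delta_a^m$. Label $i$ explores arm $i$, and label $*$ exploits. The algorithm stops after round $T$.

> **Algorithm 1 (CBARBAR, Xu and Li [2021]).** The parameters are $\sigma\in[1,d]$ and $\kappa\in\{1,K\}$. Set $\lambda=1024\log_2(8KT\log_2T)$ and $\Delta_*^m=\sigma2^{-(m-1)/4}$. Start with $\Delta_i^1=\sigma$ and any $Z_a^1\in\mathcal M_a$. For $m=1,2,\dots$:
>
> 1. Set $n_i^m=\lambda d^2/(\Delta_i^m)^2$, $\ n_*^m=\kappa\lambda d^2/(\Delta_*^m)^2$, $\ N^m=\sum_an_a^m$ and $q_a^m=n_a^m/N^m$.
> 2. Let $I_m$ be the next $\lceil N^m\rceil$ rounds. In each $t\in I_m$, draw $a_t\sim q^m$ and play $Z^m_{a_t}$.
> 3. Set $\hat\mu_i^m=\frac1{|I_m|q_i^m}\sum_{t\in I_m}\tilde R_{t,i}\,\mathbb I[a_t=i]$.
> 4. Set $U_i^m=\hat\mu_i^m+\frac{\Delta_i^m}{16d}$ and $L_i^m=\hat\mu_i^m-\frac{\Delta_i^m}{16d}$.
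> 5. For each label $a$, let $Z_a^{m+1}$ maximize $L^m(Z)$ over $\mathcal M_a$.
> 6. Set $\Delta_i^{m+1}=\max\big\{\Delta_*^{m+1},\ \max_{Z\in\mathcal M}U^m(Z)-L^m(Z_i^{m+1}),\ \Delta_i^m/2\big\}$.

Xu and Li use $\kappa=K$ for CMAB-AC and $\kappa=1$ for MAB-AC, and Theorem 1.1 holds for both. We have substituted their confidence level $\delta=1/T$. We have also made explicit the rounding of $N^m$ and the use of labels, which matters when two labels share a super-arm.

### 3.2 CBARBAR-R

Line 6 bounds a gap from above. Wide confidence intervals thus produce large estimates, which produce wide intervals in the next epoch. Bounding the gap from below breaks this feedback.

> **Algorithm 2 (CBARBAR-R).** Run Algorithm 1 with $\sigma=d$ and $\kappa=K$, replacing its last two lines as follows.
>
> 5′. For each label $a$, let $Z_a^{m+1}$ maximize $U^m(Z)$ over $\mathcal M_a$.
>
> 6′. Set $\ell^m=\min\{d,\ \max_{Z\in\mathcal M}L^m(Z)\}$ and $\Delta_i^{m+1}=\max\{\Delta_*^{m+1},\ \ell^m-U^m(Z_i^{m+1})\}$.

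## 4 Analysis

### 4.1 Proof of Theorem 1.1

Let $M$ be the epoch containing round $T$. Since $N^m\ge n_*^m\ge\lambda2^{(m-1)/2}$, we always have $M\le2\log_2T$. For $m<M$, define the average corruption $b_m$, and let $B$ be the weighted total:
$$b_m=\frac1{|I_m|}\sum_{t\in I_m}\mathbb E_tC_t,\qquad B=\sum_{m<M}N^mb_m .$$
Then $b_m\le d$ and $\mathbb EB\le C$.

**Lemma 4.1 (confidence bounds).** *For either algorithm, the following event $\mathcal E$ has probability at least $1-1/T$. In every epoch $m<M$ with $\max_i\Delta_i^m\le32d$,*
$$L^m(Z)-b_m\le\mu(Z)\le U^m(Z)+b_m\qquad\text{for all }Z\in\mathcal M.\tag{2}$$

This is a routine Bernstein-type calculation, given in full in Appendix A. The main lemma bounds the *excess*
$$X_m=\sum_an_a^m\big(\Delta(Z_a^m)-2\Delta_a^m\big)_+ .$$
The factor $2$ is needed only in Section 4.3.

**Lemma 4.2 (corruption pays for the excess).** *On $\mathcal E$, CBARBAR satisfies $\sum_{m=2}^MX_m\le18B$.*

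*Proof.* Put $\rho_1=0$, $\rho_{m+1}=\rho_m/2+2b_m$ and $h_m=\Delta_*^m+\rho_m$. Then $\rho_m\le4d$ and $h_{m+1}\ge h_m/2+2b_m$. We claim that for $m\le M$,
$$\Delta_i^m\le2\Delta(Z)+h_m\qquad\text{whenever }i\in Z\in\mathcal M.\tag{3}$$
This is clear for $m=1$. Suppose it holds for some $m<M$. Then every $\Delta_i^m$ is at most $7d$, so (2) applies. Summing (3) over $i\in Z$ gives $U^m(Z)-L^m(Z)\le\Delta(Z)/4+h_m/8$. Together with (2), this shows that for all $Z\in\mathcal M$,
$$U^m(Z)\le\mu^*+\frac{h_m}8+b_m,\qquad L^m(Z)\ge\mu^*-2\Delta(Z)-\frac{h_m}8-b_m.\tag{4}$$
If $i\in Z$, then $L^m(Z_i^{m+1})\ge L^m(Z)$. The three entries in Line 6 are therefore at most $h_{m+1}$, $\ 2\Delta(Z)+h_m/4+2b_m$ and $\Delta(Z)+h_m/2$. Each is at most $2\Delta(Z)+h_{m+1}$, which proves the claim.

For $m<M$, inequalities (2) and (4) and Lines 5 and 6 now give
$$\Delta(Z_i^{m+1})\le U^m(Z^*)-L^m(Z_i^{m+1})+2b_m\le\Delta_i^{m+1}+2b_m,\tag{5}$$
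$$\Delta(Z_*^{m+1})\le\mu^*-L^m(Z^*)+b_m\le\frac{h_m}8+2b_m\le\Delta_*^{m+1}+\rho_{m+1}.\tag{6}$$
Line 6 also gives $n_i^{m+1}\le4n_i^m$. Hence $X_{m+1}\le8N^mb_m+n_*^{m+1}\rho_{m+1}$.

It remains to bound $S=\sum_{m\le M}n_*^m\rho_m$. Multiply the recursion for $\rho_{m+1}$ by $n_*^{m+1}=\sqrt2\,n_*^m$, use $n_*^m\le N^m$, and sum over $m<M$. This gives
$$S\le S/\sqrt2+2\sqrt2\,B,\qquad\text{so}\qquad S\le10B.\tag{7}$$
Thus $\sum_{m=2}^MX_m\le8B+S\le18B$. ∎

*Proof of Theorem 1.1.* The regret is the expectation of $\sum_{t\le T}\mathbb E_t\Delta(Z_t)$. This sum is at most $dT$, so the complement of $\mathcal E$ contributes at most $d$. Since $|I_m|\le2N^m$, the sum is also at most $2\sum_{m\le M}\sum_an_a^m\Delta(Z_a^m)$.

For $x>0$, the inequality $(x-y)^2\ge0$ can be written as
$$x\le\frac{y^2}x+2(x-y).$$
Apply it to every nonzero term, with $x=\Delta(Z_a^m)$ and $y=2\Delta_a^m$. By Lemma 4.2,
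$$\mathrm{Reg}\le8\,\mathbb E\Bigg[\sum_{m\le M}\ \sum_{a:\,\Delta(Z_a^m)>0}\frac{n_a^m(\Delta_a^m)^2}{\Delta(Z_a^m)}\Bigg]+72C+4X_1+d.\tag{8}$$
By Line 1, the numerators in each epoch sum to at most $2\lambda d^2K$. Every denominator is at least $\Delta_{\min}$. As $N^1\le2\lambda d^2K$, we obtain
$$\mathrm{Reg}\le\frac{32\lambda d^2K\log_2T}{\Delta_{\min}}+72C+8\lambda d^2K(\Delta_{\max}-2\sigma)_++d .$$
We may assume $T\ge K$, since otherwise $\mathrm{Reg}\le dK\le d^2K/\Delta_{\min}$. Then $\lambda=O(\log T)$, and the regret bound follows. The third term vanishes for $\sigma=d$.

Initialization and each epoch use at most $K+2$ oracle calls, for a total of $O(K\log T)$. ∎

### 4.2 Proof of Theorem 1.2

Here $\mathcal M$ consists of the singletons and $d=\sigma=\kappa=1$. So $Z_i^m=\{i\}$ and $X_1=0$. The inner sum in (8) is at most
$$\sum_{\Delta_i>0}\frac\lambda{\Delta_i}+\frac\lambda{\Delta_{\min}}\le2\lambda\sum_{\Delta_i>0}\frac1{\Delta_i}.$$
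Since $M\le2\log_2T$ and $\lambda=O(\log(KT))$, the regret bound follows. Each draw takes $O(\log K)$ time by binary search, and each update between epochs takes $O(K)$ time. ∎

### 4.3 Proof of Theorem 1.3

The proof of Theorem 1.1 used Lines 5 and 6 only through Lemma 4.2 and the number of oracle calls, which is unchanged. It therefore suffices to bound the excess of CBARBAR-R on $\mathcal E$.

Since $U^m\ge0$, every estimate is at most $d$, so (2) holds for all $m<M$. It gives $\ell^m\le\mu^*+b_m$, and also $U^m(Z_i^{m+1})\ge U^m(Z)\ge\mu(Z)-b_m$ for $i\in Z$. Put $b_0=0$. Line 6′ and the initialization then give, with no induction,
$$\Delta_i^m\le\Delta(Z)+\Delta_*^m+2b_{m-1}\qquad\text{whenever }i\in Z\in\mathcal M.$$
So for $m<M$, the width $W(Z)=U^m(Z)-L^m(Z)$ is at most $(\Delta(Z)+\Delta_*^m+2b_{m-1})/8$.

Now take $Z=Z_a^{m+1}$. We have $\Delta_a^{m+1}\ge\ell^m-U^m(Z)$. For an arm this is Line 6′, and for $a=*$ the right side is at most $0$. By (2) and $\mu^*\le d$,
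$$\Delta_a^{m+1}\ge\big(\mu^*-W(Z^*)-b_m\big)-\big(\mu(Z)+W(Z)+b_m\big)\ge\frac78\Delta(Z)-\frac{\Delta_*^m}4-\frac{b_{m-1}}2-2b_m .$$
As $\Delta_*^m\le2\Delta_a^{m+1}$, this yields $\Delta(Z)\le2\Delta_a^{m+1}+b_{m-1}+3b_m$. Hence $X_{m+1}\le N^{m+1}(b_{m-1}+3b_m)$.

Finally, $n_*^m\le N^m\le2n_*^m$, because $\kappa=K$ and $\Delta_i^m\ge\Delta_*^m$. So $N^{m+1}$ is at most $4N^m$, and at most $4N^{m-1}$ if $m\ge2$. Therefore $\sum_{m=2}^MX_m\le16B$. ∎

## 5 Conclusion

The regret bound of CBARBAR follows from one fact: corruption pays for the total amount by which the algorithm underestimates the gaps of the super-arms it plays. Completing a square converts this fact into the bounds for both CMAB-AC and MAB-AC. With the confidence bounds exchanged, the fact can be checked by looking back only two epochs.

# Supplementary Materials

## A Missing Proof for Subsection 4.1

*Proof of Lemma 4.1.* Condition on the history before epoch $m$. It determines $I_m$, $q^m$, the estimates, and whether $m<M$. Suppose the epoch meets the conditions of the lemma. Fix an arm $i$ and write
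$$q=q_i^m,\qquad n=|I_m|q\ge n_i^m,\qquad r=\frac{\Delta_i^m}{16d}\le2.$$
Given the past, $a_t$ is independent of $\tilde R_t$. So
$$D_t=\tilde R_{t,i}\,\mathbb I[a_t=i]-q\,\mathbb E_t\tilde R_{t,i}$$
satisfies $\mathbb E_tD_t=0$, $|D_t|\le1$ and $\mathbb E_tD_t^2\le q$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E_te^{\pm rD_t/2}\le e^{qr^2/4}$. The tower rule and Markov's inequality give
$$\Pr\Big[\Big|\sum_{t\in I_m}D_t\Big|>nr\Big]\le2e^{nr^2/4-nr^2/2}\le2e^{-\lambda/1024}\le\frac1{4KT\log_2T}.$$
There are at most $2K\log_2T$ pairs $(i,m)$. With probability at least $1-1/T$, none of these deviations occurs.

Let $\nu=|I_m|^{-1}\sum_{t\in I_m}\mathbb E_t\tilde R_t$. Then $\sum_{t\in I_m}D_t=n(\hat\mu_i^m-\nu_i)$, so on this event $L^m\le\nu\le U^m$ coordinatewise. Since $\mathbb E_tR_t=\mu$ and $|\tilde R_t(Z)-R_t(Z)|\le C_t$, we also have $|\nu(Z)-\mu(Z)|\le b_m$. This proves (2). ∎

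## B The Statement as Originally Printed

Nothing in this appendix is used in the proofs above. Write $\Delta_{\rm arm}=\min_{\Delta_i>0}\Delta_i$. It equals $\Delta_{\min}$ if $Z^*$ is the unique optimum and no proper subset of it is feasible, because every suboptimal super-arm then contains an arm of positive gap. In general the two differ.

**Proposition B.1.** *No algorithm satisfies (1) on all instances and horizons with $\Delta_{\rm arm}$ in place of $\Delta_{\min}$.*

*Proof.* Let $\mathcal M$ consist of the $3$-subsets of $[5]$, let $C=0$, and put $\epsilon=1/(7\sqrt T)$. Consider two instances with independent Bernoulli rewards and means
$$\big(\tfrac12+\epsilon,\tfrac12+\epsilon,\tfrac12,\tfrac12,0\big)\qquad\text{and}\qquad\big(\tfrac12,\tfrac12,\tfrac12+\epsilon,\tfrac12+\epsilon,0\big).$$
In both, each of the first four arms lies in an optimal set. So $\Delta_{\rm arm}=\Delta_5=1/2$, and the proposed bound is $O(\log^2T)$.

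The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Hence the two laws of $(R_1,\dots,R_T)$ have divergence at most $24T\epsilon^2<1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le1/2$.

No set is optimal in both instances. In each round, the two probabilities of playing suboptimally therefore sum to at least $1/2$. Each such play costs at least $\epsilon$, so the two regrets sum to at least $\sqrt T/14$. ∎

**Proposition B.2.** *CBARBAR with $\sigma=1$ and $\kappa=K$ does not satisfy (1) on all instances and horizons, under either definition of the gap.*

*Proof.* Take $K=2d$ and $C=0$. Let $\mathcal M$ consist of two disjoint $d$-sets whose arms always pay $1$ and $0$, respectively. Both gaps equal $d$. For $T=d^3$, the game ends within the first epoch, where the bad set is played with probability at least $1/4$. The regret is at least $d^4/4$, whereas (1) is $O(d^2\log^2d)$. ∎

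**Proposition B.3.** *CBARBAR with $\sigma=1$ and $\kappa=K$ satisfies*
$$\mathrm{Reg}\le O\Big(C+\sum_{\Delta_i>0}\frac{d^2\log^2T}{\Delta_i}\Big)+A\log T,$$
*where $A$ depends only on $\mathcal M$ and $\mu$. In particular, whenever $\Delta_{\rm arm}$ is defined, $\mathrm{Reg}=O(C+d^2K\log^2T/\Delta_{\rm arm})$ for all $T\ge T_0(\mathcal M,\mu)$.*

*Proof.* Treat the labels $i$ with $\Delta_i>0$ as in (8), using $\Delta(Z_i^m)\ge\Delta_i$. The terms $4X_1+d$, and the case $T<K$, are absorbed by $A\log T$.

Every other label satisfies $\Delta(Z_a^m)\le\Delta_*^m+2\rho_m$ on $\mathcal E$ for $2\le m\le M$. For $a=*$ this follows from (6). For an arm with $\Delta_i=0$, combine (5), the bound $2b_{m-1}\le\rho_m$, and (3) with an optimal $Z\ni i$.

Let $m_0\ge2$ be the least index with $\Delta_*^{m_0}\le\Delta_{\min}/2$. A nonzero gap is at least $\Delta_{\min}$, so these labels have $\Delta(Z_a^m)\le4\rho_m$ for $m\ge m_0$. By $N^m\le2n_*^m$ and (7), they contribute at most $80B$ to $\sum_{m\ge m_0}\sum_an_a^m\Delta(Z_a^m)$. The earlier epochs contribute at most $2d\sum_{m<m_0}n_*^m$, which is $\lambda$ times a constant depending only on $\mathcal M$ and $\mu$. ∎
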